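# On a proof of the Dzhaparidze–van Zanten inequality without stochastic calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the Bernstein-type inequality of Dzhaparidze and van Zanten for locally square integrable càdlàg martingales. The inequality is obtained, with the original constants, from an elementary estimate on a finite time grid. No use is made of Itô's formula, random measures or stochastic exponentials.

*Keywords:* Locally square integrable martingale; Bernstein inequality; Natural increasing process; Discrete approximation

## 1. Introduction

Exponential tail bounds for martingales are a standard tool in the statistics of stochastic processes and in sequential analysis. See van de Geer (1995) for an application to counting processes and Howard et al. (2020) for a survey.

The model for such bounds is the following. Let $M_n=\xi_1+\cdots+\xi_n$ be a sum of independent centred variables with $|\xi_i|\le a$ and total variance at most $L$. Bennett (1962) showed that $P(M_n\ge z)\le e^{-h_a(z,L)}$ for $z>0$, where

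$$
h_a(z,L)=\frac{z^2}{2L}\,\psi\Big(\frac{az}{L}\Big),\qquad \psi(x)=\frac{2}{x^2}\big((1+x)\log(1+x)-x\big),\qquad \psi(0)=1. \tag{1.1}
$$

Since $\psi(x)\ge 1/(1+x/3)$ for $x\geq 0$, this contains Bernstein's inequality. Freedman (1975) carried the bound over to martingales with bounded differences, and Shorack and Wellner (1986) to continuous-time martingales with bounded jumps.

Dzhaparidze and van Zanten (2001) removed the restriction on the jumps. Let $M$ be a locally square integrable càdlàg martingale with $M_0=0$. Write $\langle M\rangle$ for its predictable quadratic variation, $\Delta M$ for its jumps and $M_t^*=\sup_{s\le t}|M_s|$, and put

$$
H_t^a=\sum_{s\le t}(\Delta M_s)^2 1_{\{|\Delta M_s|>a\}}+\langle M\rangle_t .
$$

Their main result, Theorem 3.3 of that paper, asserts that

$$
P(M_\tau^*\ge z,\ H_\tau^a\le L)\le 2e^{-h_a(z,L)} \tag{1.2}
$$

for all finite stopping times $\tau$, all $a\ge0$ and all $z,L>0$. The case $a=0$ goes back to Barlow et al. (1986).

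The original proof of (1.2) constructs an exponential supermartingale. It starts from the representation of $M$ by its continuous part and its compensated jump measure. It then introduces the cumulant process and its Doléans-Dade exponential, and applies the multiplicative decomposition theorem to the exponential of an auxiliary local martingale. In discrete time much less is needed. Fan et al. (2017), whose work is the closest to this note, derive a refinement of (1.2) from a pointwise inequality and successive conditioning. Their argument does not cover continuous time.

We show that the discrete estimate is enough for the general case as well. The obstacle is that, when $M$ is sampled on finer and finer grids, the sums of conditional variances are in general only known to approach $\langle M\rangle_t$ weakly in $L^1$. This does not allow a passage to the limit in a tail probability. We therefore restrict the discrete exponential moment to the event whose probability is sought, and bound the exponential from below by a tangent line. The approximation error then enters linearly, and weak convergence removes it. No supermartingale in continuous time has to be constructed.

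Apart from basic facts on stopping and on càdlàg paths, the proof uses one result from the general theory. This is the identity (2.1) below, which expresses that $\langle M\rangle$ is a natural increasing process.

Section 2 contains the facts about grids. They are known, and are credited and proved there. The contribution of this note is the way they are combined in Section 3, which gives (1.2) in full, together with a one-sided version in which only the upward jumps are counted.

## 2. Discretized martingales

The filtration $\{\mathscr F_t\}$ satisfies the usual conditions, all martingales are càdlàg, and $M_0=0$. For $a\ge0$ we write

$$
I_t^a=\sum_{s\le t}(\Delta M_s)^2 1_{\{\Delta M_s>a\}},\qquad K_t^a=I_t^a+\langle M\rangle_t .
$$

In this section $M$ is square integrable, that is, $\sup_s EM_s^2<\infty$. Then $\langle M\rangle$ is an integrable predictable increasing process starting from zero, and $M^2-\langle M\rangle$ is a martingale. Like every such process, $\langle M\rangle$ is *natural*: for each bounded martingale $N$ and each $t>0$,

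$$
E\,N_t\langle M\rangle_t=E\int_{(0,t]}N_{s-}\,d\langle M\rangle_s , \tag{2.1}
$$

where the integral is a pathwise Stieltjes integral. See Jacod and Shiryaev (1987), Lemma I.3.12, or Siorpaes (2014). In the original form of the Doob–Meyer theorem, naturalness is the property by which the increasing process is defined.

Fix $t,b>0$. For $n\ge1$ let $t_i=it/n$ and, suppressing $n$ in the notation,

$$
\xi_i=M_{t_i}-M_{t_{i-1}},\qquad v_i=E(\xi_i^2\mid\mathscr F_{t_{i-1}}).
$$

The grid counterparts of the two terms of $K_t^a$ are

$$
J_n=\sum_{i=1}^n\xi_i^2 1_{\{\xi_i>b\}},\qquad V_n=\sum_{i=1}^n v_i .
$$

The first lemma is a slightly weakened form of the estimate in Lemma 4.1 of Fan et al. (2017), and we follow their proof.

**Lemma 2.1.** *Let $\lambda>0$ and $c=(e^{\lambda b}-1-\lambda b)/b^2$. Then for every $n$*

$$
E\,e^{\lambda M_t-cJ_n-cV_n}\le1 .
$$

**Proof.** For all real $x$ we have

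$$
\exp\big(\lambda x-cx^2 1_{\{x>b\}}\big)\le 1+\lambda x+cx^2 . \tag{2.2}
$$

Indeed, by Taylor's formula $e^{\lambda x}=1+\lambda x+g(x)x^2$, where $g(x)=\lambda^2\int_0^1(1-u)e^{\lambda xu}\,du$ is increasing and $g(b)=c$. This settles $x\le b$. It also gives $c\ge g(0)=\lambda^2/2$, so that for $x>b$

$$
\lambda x-cx^2\le\lambda x-\tfrac12\lambda^2x^2\le\log(1+\lambda x).
$$

By (2.2), the variable $\exp(\lambda\xi_i-c\xi_i^2 1_{\{\xi_i>b\}}-cv_i)$ has conditional mean at most $(1+cv_i)e^{-cv_i}\le1$ given $\mathscr F_{t_{i-1}}$. Multiply over $i$ and condition successively. □

Next we refine the grid. Assertion (i) below is the weak convergence familiar from Rao's (1969) proof of the Doob–Meyer theorem. Assertion (ii) is a standard property of càdlàg functions.

**Lemma 2.2.**

(i) *For every event $B$ we have $E\,1_BV_n\to E\,1_B\langle M\rangle_t$ as $n\to\infty$.*

(ii) *If $0\le a<b$, then $\limsup_n J_n\le I_t^a$ on every path.*

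**Proof.** (i) Let $N$ be the martingale $N_s=P(B\mid\mathscr F_s)$. Since $v_i=E(\langle M\rangle_{t_i}-\langle M\rangle_{t_{i-1}}\mid\mathscr F_{t_{i-1}})$, dominated convergence gives

$$
E\,1_BV_n=E\sum_{i=1}^n N_{t_{i-1}}\big(\langle M\rangle_{t_i}-\langle M\rangle_{t_{i-1}}\big)\ \longrightarrow\ E\int_{(0,t]}N_{s-}\,d\langle M\rangle_s .
$$

By (2.1) the limit equals $E\,N_t\langle M\rangle_t=E\,1_B\langle M\rangle_t$.

(ii) Fix a path. As it is càdlàg, there are points $0=u_0<\cdots<u_m=t$ such that its oscillation on each $[u_{j-1},u_j)$ is less than $b$ (Billingsley, 1999, Section 12, Lemma 1). A cell $(t_{i-1},t_i]$ with $\xi_i>b$ must therefore contain one of $u_1,\dots,u_m$. Hence

$$
J_n\le\sum_{j=1}^m\eta_{nj}^2 1_{\{\eta_{nj}>b\}},
$$

where $\eta_{nj}$ is the increment over the cell containing $u_j$. Now $\eta_{nj}\to\Delta M_{u_j}$. So the $j$th term is eventually zero if $\Delta M_{u_j}\le a$, and otherwise its upper limit is at most $(\Delta M_{u_j})^2$. □

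## 3. Locally square integrable martingales

We begin with a square integrable martingale at a fixed time. This is the central step.

**Lemma 3.1.** *Let $M$ be a square integrable martingale, $0\le a<b$ and $t,y,L>0$. Then*

$$
P(M_t\ge y,\ K_t^a\le L)\le e^{-h_b(y,L)} . \tag{3.1}
$$

**Proof.** By Lemma 2.2(ii), the events

$$
B_r=\Big\{M_t\ge y,\ K_t^a\le L,\ \sup_nJ_n\le r\Big\}
$$

increase to the event in (3.1) as $r\to\infty$. It thus suffices to bound the probability of $B=B_r$ for fixed $r$.

Let $\lambda$ and $c$ be as in Lemma 2.1, and denote the approximation error by

$$
D_n=(I_t^a-J_n)+(\langle M\rangle_t-V_n).
$$

On $B$ we have $\lambda M_t-cJ_n-cV_n\ge\lambda y-cL+cD_n$. Lemma 2.1 and the inequality $e^x\ge1+x$ therefore yield

$$
e^{cL-\lambda y}\ \ge\ E\,1_Be^{cD_n}\ \ge\ P(B)+c\,E\,1_BD_n . \tag{3.2}
$$

On $B$ the first bracket in $D_n$ lies between $-r$ and $L$. By Lemma 2.2(ii) and Fatou's lemma, $\liminf_n E\,1_B(I_t^a-J_n)\ge0$. By Lemma 2.2(i), $E\,1_B(\langle M\rangle_t-V_n)\to0$. Letting $n\to\infty$ in (3.2), we obtain $P(B)\le e^{cL-\lambda y}$.

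Finally, take $\lambda=b^{-1}\log(1+x)$ with $x=by/L$. Then

$$
\lambda y-cL=\frac{L}{b^2}\big((1+x)\log(1+x)-x\big)=h_b(y,L).\qquad\square
$$

**Remark 3.2.** The tangent line in (3.2) is the usual device for proving that a convex integral functional is weakly lower semicontinuous. It is needed because discrete compensators may fail to converge strongly in $L^1$ (Dellacherie and Doléans-Dade, 1971). Observe also that the continuous part of $M$ and the jump times of $\langle M\rangle$ required no separate treatment.

Stopping now gives the general result.

**Theorem 3.3.** *Let $M$ be a locally square integrable martingale with $M_0=0$, and let $\tau$ be a finite stopping time. Then for all $a\ge0$ and $z,L>0$*

$$
P\Big(\sup_{s\le\tau}M_s\ge z,\ K_\tau^a\le L\Big)\le e^{-h_a(z,L)} \tag{3.3}
$$

*and*

$$
P(M_\tau^*\ge z,\ H_\tau^a\le L)\le 2\exp\Big(-\frac{z^2}{2L}\,\psi\Big(\frac{az}{L}\Big)\Big). \tag{3.4}
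$$

**Proof.** Let $A$ be the event in (3.3). Take $b>a$ and $0<y<z$, and put $\sigma=\inf\{s:M_s>y\}$. On $A$ we have $\sigma\le\tau<\infty$. Hence, on $A$, right-continuity gives $M_\sigma\ge y$ and monotonicity gives $K_\sigma^a\le L$.

Choose stopping times $\rho_k\uparrow\infty$ such that $M$ stopped at $\rho_k$ is square integrable. Stopping $M$ also stops $K^a$, so Lemma 3.1, applied with $t=k$ to $M$ stopped at $\sigma\wedge\rho_k$, shows that

$$
P\big(A\cap\{\sigma\le\rho_k\wedge k\}\big)\le e^{-h_b(y,L)} .
$$

Let $k\to\infty$, and then $y\uparrow z$ and $b\downarrow a$. Since $\psi$ is continuous on $[0,\infty)$, we arrive at (3.3), the case $a=0$ included.

The processes $K^a$ belonging to $M$ and to $-M$ are both dominated by $H^a$. Adding the bounds (3.3) for these two martingales gives (3.4). □

Inequality (3.4) is exactly (1.2). The one-sided form (3.3) also gives Freedman's inequality in continuous time when the jumps are bounded from above only.

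**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $\Delta M\le a$. Then*

$$
P\Big(\sup_{s\le\tau}M_s\ge z,\ \langle M\rangle_\tau\le L\Big)\le e^{-h_a(z,L)} .
$$

**Proof.** Here $I^a=0$, so that $K^a=\langle M\rangle$ in (3.3). □
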